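\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}

\title{\bf An Asymptotically Exact Fixed-Step Bootstrap for Directionally Differentiable Functionals, with Breakdown Frontiers Under Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap inference on nondifferentiable functionals, such as breakdown frontiers, is justified with a step that is much larger than the sampling error, but is often run with a step of the same order. I show that in a binary instrumental variables model with many covariate cells, every step gives either vanishing coverage or needlessly wide bounds. I propose instead to take the numerical derivative at an independent anchor and to extrapolate the point estimate away from that anchor. Given a Gaussian limit, a consistent bootstrap for the underlying parameter and no atom at the critical value, the resulting bands have exact limiting coverage for every Hadamard directionally differentiable functional and every fixed step. For means of bounded, nondegenerate random vectors, validity is uniform over convex functionals, and a variant covers differences of convex functionals. If a scalar functional of such means is Lipschitz and increases at a positive rate in some direction, a recursive version has no tuning parameter, is asymptotically exact at kinks, and loses no efficiency at smooth points. With discrete data and cell probabilities bounded away from zero, I obtain uniformly valid bands for the breakdown frontier of the LATE under joint relaxations of independence and monotonicity, with no condition on the first stage.
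\end{abstract}

\section{Introduction}

Sensitivity analyses report bounds, and bounds are built from minima and maxima. They are therefore only directionally differentiable, and the ordinary bootstrap fails at their kinks. The general-purpose remedy is the numerical delta method (D\"umbgen 1993, Hong and Li 2018, Fang and Santos 2019). It moves the estimate by $\kappa$ times a bootstrap deviation, evaluates the functional, and divides the change by $\kappa$. Its appeal is that it needs nothing but evaluations of the functional.

The theory of this method requires $\kappa\to\infty$, but applications use a small constant. Picchetti (2026) derives breakdown frontiers for the Local Average Treatment Effect (LATE) when the instrument may violate both independence and monotonicity. He sets $\kappa=2$, on the basis of simulations by Masten and Poirier (2020). With weak instruments in mind, he leaves open how the bootstrap can be improved for nondifferentiable functions.

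In this paper I give a general answer. I first show that the difficulty cannot be tuned away. In Picchetti's model with $K$ covariate cells, the limiting coverage at $\kappa=2$ can tend to zero as $K$ grows. Any step large enough to avoid this makes the bound too wide by a factor of order $\sqrt K$ at nearby distributions. Moreover, no continuous recalibration of the fixed-step bootstrap distribution is exact for all functionals.

I then show that a small change in the procedure restores exact coverage at every fixed step. Split the sample into two parts with sizes in the ratio $1:k$ and means $H$ and $\tth$. If $\hth$ is the mean of the whole sample and $\theta$ is the population mean, then
\begin{equation}\label{identity}
H+k(\tth-\theta)=\theta+(1+k)(\hth-\theta).
\end{equation}
Given $H$, the left side can be simulated by the ordinary bootstrap. The right side lies on the ray from $\theta$ through $\hth$. Along such rays, a directionally differentiable functional is linear to first order, and a convex functional satisfies Jensen's inequality. The first fact gives exact limiting coverage, provided that the limit has no atom at the critical value (Theorem 1). The second gives uniform validity for means of bounded, nondegenerate vectors (Theorems 2 and 3).

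At smooth points the band is wider than the usual one by the factor $\sqrt{1+1/k}$. For scalar Lipschitz functionals of such means that increase at a positive rate in some direction, repeated halving of the sample removes both this loss and the choice of $k$ (Theorem 4). Finally, I apply the results to the breakdown frontier of the LATE with discrete data. The band holds simultaneously over a continuum of sensitivity parameters and conclusions, whatever the strength of the instrument (Theorem 5).

The results have two limitations. The exact procedures depend on a random split or on an auxiliary draw. Also, exactness is pointwise, while the uniform statements are inequalities and need some form of convexity. Exactness cannot in general be uniform near a kink (Hirano and Porter 2012).

\textbf{Related Literature:} The closest work is that of D\"umbgen (1993), Hong and Li (2018) and Fang and Santos (2019). They estimate the limit law of the plug-in estimator consistently, using a diverging tuning sequence. The last two papers also use convexity to control size near kinks. I do not estimate that law. I construct a statistic whose law, conditional on an anchor, can be simulated. Shao and Politis (2013) calibrate subsampling with a fixed subsample fraction through the limit law of its $p$-value, which in the present setting depends on the unknown kink. To my knowledge, no earlier procedure has exact limiting coverage for general Hadamard directionally differentiable maps without a diverging tuning sequence.

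Second, several methods avoid such sequences by using more structure. Romano, Shaikh and Wolf (2014), Cox and Shi (2023) and Andrews, Roth and Pakes (2023) work with an explicit list of moment inequalities. Luedtke and van der Laan (2016) and Ji, Lei and Spector (2023) estimate an optimizer on some observations and evaluate it on others, and the former do so sequentially. Theorem 4 is in the spirit of their sequential estimator, but needs no optimizer or gradient. The idea of making the data exchangeable with simulated draws through a common intermediate point is due to Besag and Clifford (1989). I also use the device of splitting a Gaussian estimate by adding and subtracting noise (Rasines and Young 2023), and the inverse normal combination of stagewise $p$-values (Lehmacher and Wassmer 1999).

Third, the application belongs to the literature on breakdown analysis (Masten and Poirier 2020) for instrumental variables (Noack 2021, Picchetti 2026, Diegert, Masten and Poirier 2026, Duarte 2026). Hounyo (2026) gives uniform lower confidence bounds for scalar breakdown tolerances. Robustness to weak instruments comes, as in Anderson and Rubin (1949), from never dividing by the first stage.

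\textbf{Outline of the paper:} Section 2 sets up the model. Section 3 studies the numerical delta method with a fixed step. Section 4 contains the new procedures and the main theorems. Section 5 applies them to breakdown frontiers, and Section 6 concludes. The proofs are in Appendix A, two lemmas are in Appendix B, and the designs used as counterexamples are in Appendix C.

\section{General Framework}

\subsection*{Setup}

The leading example is the model of Picchetti (2026). The instrument $Z$, the potential treatments $D(z)$ and the potential outcomes $Y(d)$ are binary, and a covariate $X$ takes $K$ values. We observe $N$ independent copies of $(Y,D,Z,X)$, where $D=D(Z)$ and $Y=Y(D)$. Let $\theta$ collect the $8K$ cell probabilities, with one redundant coordinate dropped. Write $q_x=\PP(X=x)$ and $p_{z|x}=\PP(Z=z\mid X=x)$. Fix $\bar c\geq0$ and $\eta>0$.

\textbf{Assumption 1:} Every cell probability is at least $\eta$, and $p_{z|x}\geq\bar c+\eta$ for all $z$ and $x$.

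This assumption allows the first stage to be arbitrarily small, or zero. Following Masten and Poirier (2018), the instrument is called $c$-dependent if, for both values of $z$, the probability $\PP(Z=1\mid Y(D(z)),D(z),X)$ is within $c$ of $p_{1|X}$. The shares of compliers and defiers are $\pi_{co}$ and $\pi_{def}$, and $LATE$ is the mean of $Y(1)-Y(0)$ among compliers.

\subsection*{Target Parameters}

Fix $z$, $x$ and $c\leq\bar c$. Put $p=p_{z|x}$ and $a_{yd}=\PP(Y=y,D=d,Z=z\mid X=x)$. Apply Bayes' rule to the event $\{Y(D(z))=y,D(z)=d\}$ and to its complement. Under $c$-dependence, this shows that the probability of the event given $X=x$ lies between
\[
l_{yd}=\max\Big\{\frac{a_{yd}}{p+c},\frac{a_{yd}-c}{p-c},a_{yd}\Big\},\qquad
u_{yd}=\min\Big\{\frac{a_{yd}}{p-c},\frac{a_{yd}+c}{p+c},a_{yd}+1-p\Big\}.
\]
For a set $E$ of pairs $(y,d)$, the probability that $(Y(D(z)),D(z))\in E$ therefore lies between
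\[
L_z(E)=\sum_xq_x\max\Big\{\sum_El_{yd},\sum_Ea_{yd}\Big\},\qquad
U_z(E)=\sum_xq_x\min\Big\{\sum_Eu_{yd},\sum_Ea_{yd}+1-p\Big\}.
\]
For $\mu\in[0,1]$, Picchetti's frontier is the truncation to $[0,1]$ of
\[
bf(c,\mu)=\frac{L_1(y=1)-U_0(y=1)-\mu\{U_1(d=1)-L_0(d=1)\}}{1+\mu}.
\]
We have $\pi_{co}LATE\geq\EE[Y(D(1))-Y(D(0))]-\pi_{def}$ and $\pi_{co}=\EE[D(1)-D(0)]+\pi_{def}$. Hence
\begin{equation}\label{late}
\pi_{co}(LATE-\mu)\geq(1+\mu)\{bf(c,\mu)-\pi_{def}\}.
\end{equation}
The conclusion $LATE\geq\mu$ thus survives any share of defiers up to $bf(c,\mu)$. Where the formula is undefined, give $bf$ an arbitrary finite value.

More generally, let $\theta$ belong to a normed space $\mathbb D$. The target is $\phi(\theta)$, where $\phi=(\phi_t)_{t\in\mathcal T}$ maps $\mathbb D$ into $\ell^\infty(\mathcal T)$. In the example, $t=(c,\mu)$.

\textbf{Definition:} The map $\phi$ is Hadamard directionally differentiable at $\theta$, tangentially to a closed subspace $\mathbb D_0$, if $\{\phi(\theta+s_jh_j)-\phi(\theta)\}/s_j\to\phi'(h)$ whenever $s_j\to0^+$ and $h_j\to h\in\mathbb D_0$.

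Fix $\alpha\in(0,1/2)$ and weights $\sigma(t)$ that are bounded and bounded away from zero, and put $S(f)=\sup_tf(t)/\sigma(t)$. A band $\widehat{LB}$ \emph{covers} if $\widehat{LB}(t)\leq\phi_t(\theta)$ for all $t$. The $(1-\alpha)$-quantile used by a procedure is always the smallest one. I write $\PP^*$ for probability over bootstrap draws given the data, and assume that real-valued statistics are measurable.

\section{The Numerical Delta Method with a Fixed Step}

Let $\hth$ be the vector of sample frequencies and $\hth^*$ its bootstrap version. The numerical delta method reports $\phi_t(\hth)-\sigma(t)\widehat q/\sqrt N$, where $\widehat q$ is the bootstrap $(1-\alpha)$-quantile of
\[
S\Big(\frac{\sqrt N}{\kappa}\big\{\phi\big(\hth+\kappa(\hth^*-\hth)\big)-\phi(\hth)\big\}\Big).
\]
Its step is $\kappa/\sqrt N$. I call the step \emph{fixed} when $\kappa$ does not depend on $N$.

Appendix C gives two designs with $K$ identical covariate cells. In Design I, every cell is at a kink of $bf(0.1,0)$. In Design II, every cell is at a distance from that kink of order $\log K$ standard errors. The error of the plug-in estimator in Design II is of order $N^{-1/2}$, uniformly in $K$.

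\begin{proposition}
Let $L$ be the numerical delta lower bound for the scalar $bf=bf(0.1,0)$. There are constants $C,b>0$ such that the following hold for all large $K$.
\begin{enumerate}
\item[(i)] In Design I, for every fixed $\kappa>0$,
$\ \limsup_N\PP(L\leq bf)\leq C(1+\kappa)^2/K$.
\item[(ii)] In Design II, if $\kappa\geq K^{1/4}$ is fixed, or if $\kappa\to\infty$ and $\kappa/\sqrt N\to0$, then
\[
\liminf_N\PP\Big(bf-L\geq\frac b4\sqrt{K/N}\Big)\geq1-C/K.
\]
\end{enumerate}
\end{proposition}

For large $K$, every step fails in one of these two ways. The simulations in Picchetti (2026) could not reveal this. In his design $bf(c,0)=0.3/(0.6+c)-0.1/(0.4-c)$ for $c\leq0.15$, and $bf$ is differentiable in $\theta$ throughout that range.

One might try to repair a fixed step by changing the nominal level or the divisor, or by adding a bias correction. The next result shows that no such repair is exact, even with Gaussian data.

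\begin{proposition}
Let $\hth\sim\mathcal N(\theta,I)$, let $\bG\sim\mathcal N(0,I)$ be independent of it, and fix $\kappa>0$. For real-valued $\phi$, let $\widehat\nu$ be the law of $\phi(\hth+\kappa\bG)-\phi(\hth)$ given $\hth$. Let $\Gamma$ be a real function of probability laws that is continuous, in the 2-Wasserstein distance, at every nondegenerate normal law. Then, in some dimension, there is a Lipschitz and positively homogeneous $\phi$ such that
\[
\PP\big(\phi(\hth)-\Gamma(\widehat\nu)\leq\phi(\theta)\big)\neq1-\alpha\qquad\text{at }\theta=0.
\]
\end{proposition}

\section{Estimation and Inference}

\subsection{The Anchored Bootstrap}

The procedure uses an \emph{anchor} $H$, a second estimate $\tth$ with effective sample size $n$, and a number $k>0$. Define
\[
\hth=\frac{H+k\tth}{1+k},\qquad \GG=\sqrt n(\tth-\theta),\qquad \eps=\frac k{\sqrt n},
\]
and let $\GG^*$ be a bootstrap version of $\GG$. Identity (\ref{identity}) says that $H+\eps\GG=\theta+(1+k)(\hth-\theta)$. There are two convenient constructions.

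\textbf{Split-sample anchor:} Compute $H$ from the first $m$ observations and $\tth$ from the other $n=N-m$. Set $k=n/m$, and bootstrap the second part. For sample means, $\hth$ is the full-sample mean.

\textbf{Synthetic anchor:} Start from the full-sample estimate $\hth$ and one bootstrap draw $\GG^\circ$ of $\sqrt N(\hth-\theta)$, which is then treated as part of the data. Set
\[
H=\hth+\sqrt{k/N}\,\GG^\circ,\qquad\tth=\hth-\GG^\circ/\sqrt{kN},\qquad n=kN/(1+k),
\]
and use further bootstrap draws as $\GG^*$.

The anchored band is
\begin{equation}\label{band}
\widehat{LB}(t)=\widehat\phi_t-\frac{\sigma(t)\widehat q}{\sqrt n},\qquad
\widehat\phi=\phi(\hth)+\frac{\phi(\hth)-\phi(H)}{k},
\end{equation}
where $\widehat q$ is the bootstrap $(1-\alpha)$-quantile of
\[
T^*=S\Big(\frac{\phi(H+\eps\GG^*)-\phi(H)}{\eps}\Big).
\]
The band covers exactly when $T=S(\sqrt n\{\widehat\phi-\phi(\theta)\})$ is at most $\widehat q$. It takes one more evaluation of $\phi$ than the numerical delta method.

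\textbf{Assumption 2:} $\eps\to0$. For every $B$, with bootstrap draws that are i.i.d.\ given the data,
\[
\big(\eps^{-1}(H-\theta),\GG,\GG_1^*,\dots,\GG_B^*\big)\xrightarrow{d}(\bH,\bG_0,\bG_1,\dots,\bG_B).
\]
The limits are tight, independent and take values in $\mathbb D_0$, and $\bG_0,\dots,\bG_B$ have a common law.

This is the unconditional form of bootstrap consistency for the estimator of $\theta$ (B\"ucher and Kojadinovic 2019), and it does not involve $\phi$. Suppose that this estimator has a tight limit at rate $\sqrt N$ and a consistent bootstrap, that $k$ has a limit in $(0,\infty]$, and that $k/\sqrt n\to0$. Then Assumption 2 holds for the split-sample anchor under random sampling. It holds for the synthetic anchor whenever the limit $\bG$ is centered Gaussian, because $\bG+\sqrt k\,\bG^\circ$ and $\bG-\bG^\circ/\sqrt k$ are then independent. The second construction does not require independent observations.

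\begin{theorem}
Suppose Assumption 2 holds and $\phi$ is Hadamard directionally differentiable at $\theta$, tangentially to $\mathbb D_0$. Suppose that, almost surely, the law of $S(\phi'(\bH+\bG_0)-\phi'(\bH))$ given $\bH$ has no atom at any of its $(1-\alpha)$-quantiles. Then
\[
\PP\big(\widehat{LB}(t)\leq\phi_t(\theta)\text{ for all }t\in\mathcal T\big)\to1-\alpha.
\]
The same is true for two-sided bands, with $S(f)=\sup_t|f(t)|/\sigma(t)$.
\end{theorem}

Theorem 1 uses neither convexity nor $k\to\infty$. The choice $k=2$ corresponds to anchoring at one third of the sample.

\subsubsection{Numerical Illustration}

Let $\phi(\theta)=|\theta|$, $\theta=0$ and $k=1$. Then $\widehat\phi=|H+\tth|-|H|$, and the bootstrap simulates $|H+\tth^*-\tth|-|H|$. Given $H$, the two have the same law up to the error of the ordinary bootstrap for a mean. This law stays random in the limit, so there is no conflict with Fang and Santos (2019).

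When $\phi'$ is linear, the anchor cancels to first order and (\ref{band}) is the usual band based on $n$ observations. The resulting factor $\sqrt{1+1/k}$ is $1.22$ for $k=2$ and $1.05$ for $k=10$. When $k\to\infty$, we have $\bH=0$ and recover the limit law of Fang and Santos. In the limit, the step affects the width of the band but not its coverage.

\subsection{Uniform Validity}

From now on $\mathbb D=\RR^M$. If $\phi_t$ is convex, Jensen's inequality and (\ref{identity}) give
\begin{equation}\label{jensen}
\sqrt n\{\widehat\phi_t-\phi_t(\theta)\}\leq\frac{\phi_t(H+\eps\GG)-\phi_t(H)}{\eps}
\end{equation}
in every sample. Concave kinks can be handled by stepping in the opposite direction. Suppose that $\phi=f-g$, where every $f_t$ and $g_t$ is convex. All continuous piecewise affine functions have this form. For $k>1$, use the band (\ref{band}) with
\begin{equation}\label{dc}
\begin{aligned}
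\widehat\phi&=\frac{(1+k)f(\hth)-f(H)}{k}-\frac{(k-1)g(\hth^-)+g(H)}{k},\qquad \hth^-=\frac{k\tth-H}{k-1},\\
T^*&=S\Big(\frac{f(H+\eps\GG^*)-f(H)+g(H-\eps\GG^*)-g(H)}{\eps}\Big).
\end{aligned}
\end{equation}
When $g=0$ this is the original band, and any $k>0$ is allowed.

\textbf{Assumption 3:} The observations $W_i\in\RR^M$ are i.i.d.\ with mean $\theta$ and covariance $\Sigma$. For some $\Lambda\geq1$, $|W_i|\leq\Lambda$ and the eigenvalues of $\Sigma$ are at least $1/\Lambda$.

Under Assumption 3, I always use sample means, the split-sample anchor and the nonparametric bootstrap. Rates are stated for $n\geq2$.

\begin{theorem}
Let $\phi=f-g$ as above, and let $H$ be independent of $\GG$. Let $\Delta$ be the supremum of $|\PP^*(\GG^*\in A)-\PP(\GG\in A)|$ over closed convex sets $A$.
\begin{enumerate}
\item[(i)] For every $\delta\geq0$, the band (\ref{dc}) covers with probability at least $1-\alpha-\delta-\PP(\Delta>\delta)$.
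\item[(ii)] Under Assumption 3, it covers with probability at least $1-\alpha-C\sqrt{\log n/n}$, where $C$ depends only on $M$ and $\Lambda$.
\item[(iii)] If the conditions of Theorem 1 hold, $k$ is bounded away from one, and $g$ is Hadamard differentiable at $\theta$, then its coverage tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

The bounds in (i) and (ii) do not depend on the functional, the index set or the step. With a Gaussian estimate, known covariance and the synthetic anchor, $\Delta=0$ in every dimension. In that model the anchor can also be averaged out, which gives a conservative procedure without randomization.

\begin{corollary}
Let $\hth\sim\mathcal N(\theta,\Sigma)$ and $\bG\sim\mathcal N(0,\Sigma)$ be independent. Let $\mathcal T$ be finite, let every $\phi_t$ be convex, and fix $\kappa>0$. Let $\widehat q$ be the $(1-\alpha)$-quantile, given $\hth$, of
\[
\frac{S\big(\phi(\hth+\kappa\bG)-\phi(\hth)\big)}{\sqrt{1+\kappa^2}-1}.
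\]
Then the band $\phi_t(\hth)-\sigma(t)\widehat q$ covers with probability at least $1-2\alpha$.
\end{corollary}

Bounds that involve estimated propensity scores are usually maxima of smooth functions, and need not be convex. The next result shows that the original band (\ref{band}) can still be used. Let $\mathcal B$ be the open ball of radius $1/\Lambda$ around $\theta$.

\textbf{Assumption 4:} $1/\Lambda\leq\sigma(t)\leq\Lambda$, and every $\phi_t$ is $\Lambda$-Lipschitz on $\mathcal B$. There is a unit vector $v$ such that $\phi_t(\vartheta+uv)-\phi_t(\vartheta)\geq u/\Lambda$ for all $t$, whenever $u\geq0$ and both points are in $\mathcal B$.

\textbf{Assumption 5:} For every $t$, the function $\vartheta\mapsto\phi_t(\vartheta)+\Lambda|\vartheta|^2$ is convex on $\mathcal B$.

Assumption 4 plays the role of a nonzero gradient in the ordinary delta method. Assumption 5 holds for maxima of functions with uniformly bounded second derivatives.

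\begin{theorem}
Suppose Assumptions 3 and 4 hold and $k\geq1/2$. There is a constant $C$, depending only on $M$ and $\Lambda$, such that the band (\ref{band}) has the following properties.
\begin{enumerate}
\item[(i)] Under Assumption 5, it covers with probability at least $1-\alpha-Ck\log n/\sqrt n$.
\item[(ii)] Suppose there are positively homogeneous functions $\phi'_t$ such that
\begin{equation}\label{cone}
|\phi_t(\theta+h)-\phi_t(\theta)-\phi_t'(h)|\leq\Lambda|h|^2\quad\text{for all }t\text{ and all }|h|<1/\Lambda.
\end{equation}
Then its coverage is within $Ck\log n/\sqrt n$ of $1-\alpha$.
\end{enumerate}
\end{theorem}

With a fixed step, the coverage error at a kink is therefore at most of the order usual for one-sided inference on a smooth functional, up to a logarithm.

\subsection{Inference Without a Tuning Parameter}

Let $\phi$ be real-valued and $\sigma=1$. The observations that form the anchor can be reused by splitting them again. Put $N_0=N$ and $N_j=\lceil N_{j-1}/2\rceil$, and stop when $N_j=1$.

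At stage $j\geq1$, use the first $N_j$ observations as the anchor and the next $n_j=N_{j-1}-N_j$ as the second part. Compute $\widehat\phi_j$ as in (\ref{band}), together with $n_j$ bootstrap draws $T^*_{j1},\dots,T^*_{jn_j}$. For a candidate value $u$ of $\phi(\theta)$, let
\[
V_j(u)=\frac{\frac12+\#\{b:T_{jb}^*<\sqrt{n_j}(\widehat\phi_j-u)\}}{n_j+1},\qquad
\mathcal Z(u)=\sum_j\sqrt{\frac{n_j}{N}}\,\Phi^{-1}(V_j(u)),
\]
where $\Phi$ is the standard normal distribution function. The function $\mathcal Z$ is nonincreasing. With $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, the lower confidence bound is
\[
\widehat L=\inf\{u:\mathcal Z(u)\leq z_{1-\alpha}\}.
\]

\begin{theorem}
Suppose Assumptions 3 and 4 hold. Then $\widehat L-\phi(\theta)=O_p(N^{-1/2})$. Moreover:
\begin{enumerate}
\item[(i)] If $\phi$ is directionally differentiable at $\theta$, then $\PP(\widehat L\leq\phi(\theta))\to1-\alpha$.
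\item[(ii)] $\liminf_N\inf\PP(\widehat L\leq\phi(\theta))\geq1-\alpha$, where the infimum is over all distributions and functionals that satisfy Assumptions 3--5 with given $M$ and $\Lambda$.
\item[(iii)] If $\phi$ is differentiable at $\theta$, and $\hth$ is the full-sample mean, then
\[
\widehat L=\phi(\hth)-z_{1-\alpha}\sqrt{\nabla\phi(\theta)^\top\Sigma\nabla\phi(\theta)/N}+o_p(N^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The procedure uses no derivative and no test for the presence of a kink. By (iii), its protection against kinks has no first-order cost where there is none, and the ordering of the observations is then asymptotically irrelevant.

\section{Breakdown Frontiers Under Weak Instruments}

I now return to the model of Section 2, with $\mathcal T\subset[0,\bar c]\times[0,1]$.

\begin{theorem}
Apply the band (\ref{band}) to $bf$, with the split-sample anchor and $k\geq1/2$.
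\begin{enumerate}
\item[(i)] Let $\mathcal T=[0,\bar c]\times[0,1]$. For every distribution that satisfies Assumption 1,
\[
\PP\big(\widehat{LB}(c,\mu)\leq bf(c,\mu)\text{ for all }(c,\mu)\in\mathcal T\big)\geq1-\alpha-\frac{Ck\log n}{\sqrt n},
\]
where $C$ depends only on $K$, $\eta$ and the bounds on $\sigma$.
\item[(ii)] If $\mathcal T$ is finite, then at every distribution that satisfies Assumption 1, the coverage is $1-\alpha+O(k\log n/\sqrt n)$.
\item[(iii)] If $\mathcal T=\{(0.1,0)\}$ and $k$ has a finite limit that does not depend on $K$, then in Design II
\[
\lim_{A\to\infty}\limsup_{K\to\infty}\limsup_{N\to\infty}\PP\big(\sqrt N(bf-\widehat{LB})>A\big)=0.
\]
\end{enumerate}
\end{theorem}

By (ii) and (iii), a single fixed step avoids both failures in Proposition 1. On the event in (i), inequality (\ref{late}) justifies all of the following statements at once:
\begin{center}
if the instrument is $c$-dependent, $\pi_{co}>0$ and $\pi_{def}\leq\widehat{LB}(c,\mu)$, then $LATE\geq\mu$.
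\end{center}
The researcher may therefore choose $c$, the share of defiers and $\mu$ after seeing the data. The share of compliers may tend to zero at any rate. Truncating the band to $[0,1]$ gives a valid band for the truncated frontier.

The frontier $bf$ need not be sharp. When the propensity scores are known, the sharp frontier can be treated as well. Let $\mathcal Q(c,\mu)$ be the set of laws $Q$ of $(Y(0),Y(1),D(0),D(1),Z,X)$ that have these propensity scores, are $c$-dependent, and satisfy
\[
\EE_Q\big[(Y(1)-Y(0)-\mu)\mathbf 1\{D(1)>D(0)\}\big]\leq0.
\]
These restrictions are linear in $Q$, so $\mathcal Q(c,\mu)$ is a polytope. It is nonempty, since it contains laws with only never-takers. Let $\theta(Q)$ denote the implied cell probabilities, and for $\lambda>0$ define
\[
\phi^\lambda_{c,\mu}(\theta)=\min_{Q\in\mathcal Q(c,\mu)}\big\{\pi_{def}(Q)+\lambda\|\theta(Q)-\theta\|_1\big\}.
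\]
This function is convex in $\theta$. It never exceeds the sharp frontier, which is the smallest share of defiers among laws in $\mathcal Q(c,\mu)$ that generate $\theta$. By linear programming duality, the two are equal for all large $\lambda$ whenever such a law exists. Theorem 2(ii), applied to $\phi^\lambda$, thus gives a band for the sharp frontier that is uniformly valid under Assumption 1, for every $\lambda$ and every step.

\section{Conclusion}

Exact limiting coverage for a directionally differentiable functional does not require consistent estimation of the limit law of its plug-in estimator. An independent anchor and a linear extrapolation suffice, at any fixed step, provided that the conditional limit has no atom at the critical value. Under convexity the same identity gives uniform validity. In the discrete instrumental variables model, it yields simultaneous bands for the breakdown frontier that do not rely on a strong first stage.

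Two questions remain. Theorem 4 is for scalar functionals, and I do not know whether a simultaneous band can be exact, efficient at smooth points and free of tuning parameters at once. Also, the constants in Theorems 3 and 5 depend on the dimension, so these results do not cover designs in which the number of cells is comparable to the sample size.

\section*{References}
\small

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

Andrews, I., Roth, J. and Pakes, A. (2023). Inference for linear conditional moment inequalities. \emph{Review of Economic Studies} 90, 2763--2791.

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{Journal of Statistical Planning and Inference} 113, 385--402.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.

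B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165.

Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90, 201--228.

Diegert, P., Masten, M. A. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probability Theory and Related Fields} 95, 125--140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies} 86, 377--412.

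Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

Hong, H. and Li, J. (2018). The numerical delta method. \emph{Journal of Econometrics} 206, 379--394.

Hounyo, U. (2026). Inference after model refutation: Uniform post-relaxation inference for partially identified models. arXiv:2611.15552.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. \emph{Biometrics} 55, 1286--1290.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. \emph{Econometrica} 86, 317--351.

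Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. \emph{Quantitative Economics} 11, 41--111, and supplement.

Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Annals of Statistics} 22, 1142--1160.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.

Romano, J. P., Shaikh, A. M. and Wolf, M. (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82, 1979--2002.

Shao, X. and Politis, D. N. (2013). Fixed $b$ subsampling and the block bootstrap: Improved confidence sets based on $p$-value calibration. \emph{Journal of the Royal Statistical Society B} 75, 161--184.

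van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields} 74, 535--566.

\normalsize

\section*{Appendix A}

The value of $C$ may change from line to line.

\subsection*{Proof of Proposition 1}

Take $\sigma=1$ and use the notation of Appendix C. Let $T_N$ be $\sqrt N$ times the error of the plug-in estimator, and let $T_N^*$ be the numerical bootstrap statistic. Then $\sqrt N(bf-L)=\widehat q-T_N$.

All cells have the same limiting value of $\beta$, so the errors in the weights $q_x$ cancel to first order. For fixed $\kappa$, the central limit theorem and the directional delta method give, unconditionally,
\begin{align*}
T_N&\xrightarrow{d}\bT=\frac1{\sqrt K}\sum_x\{\psi(\tau e+\xi_x)-\psi(\tau e)\},\\
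T_N^*&\xrightarrow{d}\bT^*=\frac1{\kappa\sqrt K}\sum_x\{\psi(\tau e+\xi_x+\kappa\xi_x')-\psi(\tau e+\xi_x)\},
\end{align*}
where the $\xi_x$ and $\xi'_x$ are independent copies of $\xi$. These limits are unchanged by a smooth reparametrization of $\theta$. Since $\psi$ is Lipschitz, both have variance at most $C$, uniformly in $K$, $\kappa$ and $\tau$. By Markov's inequality,
\begin{equation}\label{markov}
\PP(\widehat q>u)\leq\frac{\PP(T_N^*\geq u)}{\alpha},\qquad\PP(\widehat q\leq u)\leq\frac{\PP(T_N^*\leq u)}{1-\alpha}.
\end{equation}

(i) Here $\tau=0$. With $s=\sqrt{1+\kappa^2}$, we have $\EE\bT=b\sqrt K$ and $\EE\bT^*=b\sqrt K(s-1)/\kappa$. The difference is $2b\sqrt K/(1+\kappa+s)\geq b\sqrt K/(1+\kappa)$. Let $u$ be the midpoint of the two means. Coverage requires $T_N\leq u$ or $\widehat q>u$. By (\ref{markov}) and Chebyshev's inequality, each event has limiting probability at most $C(1+\kappa)^2/K$.

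(ii) Here $\tau=\log K$. A Gaussian tail bound gives
\[
\EE\bT=\sqrt K\big\{\EE|\ell_2(\tau e+\xi)|-|\ell_2(\tau e)|\big\}\to0\quad\text{as }K\to\infty.
\]
The inequality $|x+\kappa y|-|x|\geq\kappa|y|-2|x|$ gives
\[
\EE\bT^*\geq\sqrt K\{b-C(1+\log K)/\kappa\}\geq3b\sqrt K/4
\]
for large $K$. If $\kappa\to\infty$ and $\kappa/\sqrt N\to0$, the limit of $T_N^*$ is instead $K^{-1/2}\sum_x\psi(\xi_x')$, which has mean $b\sqrt K$ and bounded variance. In both cases, each of the events $\{\widehat q\leq b\sqrt K/2\}$ and $\{T_N\geq b\sqrt K/4\}$ has limiting probability at most $C/K$. \qed

\subsection*{Proof of Proposition 2}

Suppose that the coverage at $\theta=0$ is $1-\alpha$ for all such $\phi$. Put $s=\sqrt{1+\kappa^2}$ and $z=z_{1-\alpha}>0$.

First take $\phi(x,y)=\rho x+\gamma|y|/\sqrt M$ on $\RR\times\RR^M$, where $\rho>0$ and $\gamma\in\RR$. As $M\to\infty$, $\phi(\hth)$ converges in law to $\mathcal N(\gamma,\rho^2)$. By the law of large numbers in $L^2$, $\widehat\nu$ converges in probability to $\mathcal N((s-1)\gamma,\kappa^2\rho^2)$ in the Wasserstein distance. The value of $\Gamma$ at this law must therefore be $\gamma+z\rho$. That is,
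\begin{equation}\label{gamma}
\Gamma\big(\mathcal N(a,\omega^2)\big)=\frac a{s-1}+\frac{z\omega}\kappa\qquad\text{for all }a\in\RR,\ \omega>0.
\end{equation}

Next take $\phi(y,y')=|y|-|y'|$ on $\RR^M\times\RR^M$. Then $\phi(\hth)$ converges in law to $V\sim\mathcal N(0,1)$. Suppose that $|y|-\sqrt M\to u$, and let $G$ be standard normal in $\RR^M$. Expanding $|y+\kappa G|^2=|y|^2+2\kappa y^\top G+\kappa^2|G|^2$ shows that
\[
|y+\kappa G|-s\sqrt M\xrightarrow{d}\mathcal N\Big(\frac us,\frac{\kappa^2(s^2+1)}{2s^2}\Big).
\]
The left side is a $\kappa$-Lipschitz function of $G$, so Gaussian concentration gives convergence of second moments as well. Hence, jointly with $\phi(\hth)$, the law $\widehat\nu$ converges to
\[
\mathcal N\big((1/s-1)V,\ \kappa^2(s^2+1)/s^2\big).
\]
By (\ref{gamma}), $\Gamma(\widehat\nu)$ converges to $(z\sqrt{s^2+1}-V)/s$. The coverage therefore tends to $\Phi\big(z\sqrt{s^2+1}/(s+1)\big)$, which is less than $1-\alpha$. This is a contradiction. \qed

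\subsection*{Proof of Theorem 1}

\subsubsection*{Joint limit}

Put $h=(H-\theta)/\eps$. By (\ref{identity}), $\hth=\theta+\frac{\eps}{1+k}(h+\GG)$. Since $\sqrt n=k/\eps$,
\[
\sqrt n\{\widehat\phi-\phi(\theta)\}
=\frac{\phi\big(\theta+\frac\eps{1+k}(h+\GG)\big)-\phi(\theta)}{\eps/(1+k)}-\frac{\phi(\theta+\eps h)-\phi(\theta)}{\eps}.
\]
Similarly,
\[
\frac{\phi(H+\eps\GG_b^*)-\phi(H)}\eps
=\frac{\phi\big(\theta+\eps(h+\GG_b^*)\big)-\phi(\theta)}{\eps}-\frac{\phi(\theta+\eps h)-\phi(\theta)}{\eps}.
\]
Both $\eps$ and $\eps/(1+k)$ tend to zero, and $S$ is continuous. Assumption 2 and the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1) give
\[
(T,T_1^*,\dots,T_B^*)\xrightarrow{d}(\bT_0,\dots,\bT_B),\qquad\bT_b=S\big(\phi'(\bH+\bG_b)-\phi'(\bH)\big).
\]
Given $\bH$, the variables $\bT_0,\dots,\bT_B$ are i.i.d. Call their distribution function $F_{\bH}$.

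\subsubsection*{Exactness}

Let $F^*$ be the bootstrap distribution function of $T^*$. Then
\[
\{F^*(T)<1-\alpha\}\subset\{T\leq\widehat q\}\subset\{F^*(T-)\leq1-\alpha\}.
\]
The fraction of $b\leq B$ with $T^*_b\leq T$ is within $\delta$ of $F^*(T)$, except with probability $1/(4B\delta^2)$. The analogous statement holds for the limit variables. The set on which this fraction is below $1-\alpha-\delta$ is open in $\RR^{B+1}$. The portmanteau theorem thus gives
\[
\liminf\PP(T\leq\widehat q)\geq\PP\big(F_{\bH}(\bT_0)<1-\alpha-2\delta\big)-\frac1{2B\delta^2}.
\]
The set on which the fraction of $b\leq B$ with $T_b^*<T$ is at most $1-\alpha+\delta$ is closed. In the same way,
\[
\limsup\PP(T\leq\widehat q)\leq\PP\big(F_{\bH}(\bT_0-)\leq1-\alpha+2\delta\big)+\frac1{2B\delta^2}.
\]
Let $B\to\infty$ and then $\delta\to0$. The right sides become $\PP(\bT_0<q_-)$ and $\PP(\bT_0\leq q_+)$, where $q_-$ and $q_+$ are the smallest and largest $(1-\alpha)$-quantiles of $F_{\bH}$. Neither is an atom, so both probabilities equal $1-\alpha$. Only the continuity of $S$ was used, so the two-sided case follows as well. \qed

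\subsection*{Proof of Theorem 2}

\subsubsection*{Validity}

We have the convex combinations
\[
\hth=\frac{(H+\eps\GG)+k\theta}{1+k},\qquad\theta=\frac{(k-1)\hth^-+(H-\eps\GG)}k.
\]
Therefore
\[
(1+k)f_t(\hth)-kf_t(\theta)\leq f_t(H+\eps\GG),\qquad kg_t(\theta)-(k-1)g_t(\hth^-)\leq g_t(H-\eps\GG).
\]
Write the statistic in (\ref{dc}) as $T^*=R(\GG^*)$. Add the two inequalities, subtract $f_t(H)+g_t(H)$, and divide by $\eps\sigma(t)$. This gives $T\leq R(\GG)$.

The function $R$ depends on the data only through $H$, and its sublevel sets are closed and convex. Let $F$ be the distribution function of $R(\GG)$ given $H$. We may assume that $\delta<1-\alpha$. Let $u_H$ be the smallest $(1-\alpha-\delta)$-quantile of $F$. Because $\GG$ is independent of $H$, the inequality $\Delta\leq\delta$ implies $F(\widehat q)\geq1-\alpha-\delta$, and so $\widehat q\geq u_H$. Hence
\[
\PP(T>\widehat q)\leq\PP(R(\GG)>u_H)+\PP(\Delta>\delta)\leq\alpha+\delta+\PP(\Delta>\delta).
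\]
This proves (i).

For (ii), I use the following result of Bentkus (2003). Let $\zeta_i\in\RR^M$ be i.i.d.\ with mean zero and identity covariance. Then the law of $n^{-1/2}\sum_i\zeta_i$ and the standard normal law differ by at most $CM^{1/4}\EE|\zeta_1|^3/\sqrt n$ on every convex set.

Let $\widehat\Sigma$ be the empirical covariance of the second part of the sample. By Hoeffding's inequality, $\|\widehat\Sigma-\Sigma\|\leq C\sqrt{\log n/n}$ with probability at least $1-C/n$. On this event, for large $n$, the eigenvalues of $\widehat\Sigma$ exceed $1/(2\Lambda)$, and Pinsker's inequality gives
\begin{equation}\label{tv}
\|\mathcal N(0,\widehat\Sigma)-\mathcal N(0,\Sigma)\|_{TV}\leq C\sqrt{\log n/n}.
\end{equation}
Applying Bentkus's bound to $\GG$ and to $\GG^*$ yields $\Delta\leq C\sqrt{\log n/n}$ on the same event. Now use (i), and enlarge $C$ to cover small $n$.

\subsubsection*{Exactness}

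With $h=(H-\theta)/\eps$, we have $\hth^-=\theta+\frac\eps{k-1}(\GG-h)$. Since $g'$ is linear, the terms of $\sqrt n\{\widehat\phi-\phi(\theta)\}$ that involve $g$ converge to $-g'(\bG_0-\bH)-g'(\bH)=-g'(\bG_0)$. The corresponding terms of the $b$-th bootstrap statistic converge to $-g'(\bG_b)$. The joint limit is thus the same as in the proof of Theorem 1, and (iii) follows. \qed

\subsection*{Proof of Corollary 1}

Use the synthetic anchor with $N=1$ and $k=\sqrt{1+\kappa^2}-1$. The function $\Psi(\vartheta)=S(\phi(\vartheta)-\phi(\theta))$ is convex and vanishes at $\theta$. Hence $(1+k)\Psi(\hth)\leq\Psi(H+\eps\GG)$. It follows that
\[
P=\PP\big(\Psi(H+\eps\GG^*)\geq(1+k)\Psi(\hth)\mid H,\hth\big)
\]
satisfies $\PP(P\leq u)\leq u$ for all $u\in[0,1]$.

Given $\hth$, the vector $H+\eps\GG^*-\hth$ is centered normal with covariance $\{k+k(1+k)\}\Sigma=\kappa^2\Sigma$. Since $S$ is subadditive,
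\[
\bar P=\EE[P\mid\hth]\leq\PP\big(S(\phi(\hth+\kappa\bG)-\phi(\hth))\geq k\Psi(\hth)\mid\hth\big).
\]
Noncoverage means that $\Psi(\hth)>\widehat q$, and so implies $\bar P\leq\alpha$. As in Meng (1994), Jensen's inequality gives
\[
\PP(\bar P\leq\alpha)\leq\frac{\EE(2\alpha-\bar P)_+}\alpha\leq\frac{\EE(2\alpha-P)_+}\alpha\leq2\alpha.
\]
This proves the claim. \qed

\subsection*{Proof of Theorem 3}

I use the notation of Lemma 1. On the event $\mathcal E$,
\begin{equation}\label{defect}
\sqrt n\{\widehat\phi_t-\phi_t(\theta)\}-\frac{\phi_t(H+\eps\GG)-\phi_t(H)}\eps
=\frac{(1+k)\phi_t(\hth)-k\phi_t(\theta)-\phi_t(H+\eps\GG)}\eps.
\end{equation}

\subsubsection*{Validity}

Apply Jensen's inequality to $\phi_t+\Lambda|\cdot|^2$. It shows that the right side of (\ref{defect}) is at most $\Lambda|H+\eps\GG-\theta|^2/\eps\leq Cw$. Thus $T\leq R(\GG)+Cw$ on $\mathcal E$.

Since $F_H$ is continuous, Lemma 1(c) gives $|F_H(\widehat q)-(1-\alpha)|\leq Cw$ on $\mathcal E$. Since $F_H$ is Lipschitz, $T>\widehat q$ then implies $F_H(R(\GG))\geq1-\alpha-Cw$. By Lemma 1(b), this has probability at most $\alpha+Cw$.

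\subsubsection*{Exactness}

Under (\ref{cone}), the terms in $\phi'_t$ cancel on the right side of (\ref{defect}), by (\ref{identity}) and homogeneity. What remains is at most $2\Lambda|H+\eps\GG-\theta|^2/\eps$ in absolute value. Thus $|T-R(\GG)|\leq Cw$ on $\mathcal E$. The preceding argument applies again. In addition, $T\leq\widehat q$ now implies $F_H(R(\GG))\leq1-\alpha+Cw$, which has probability at most $1-\alpha+Cw$. \qed

\subsection*{Proof of Theorem 4}

At every stage, $k_j=n_j/N_j\in[1/2,1]$. Write $\GG_j$, $R_j$ and $F_j$ for the objects of Lemma 1 at stage $j$. Put $T_j(u)=\sqrt{n_j}(\widehat\phi_j-u)$ and $z_j(u)=\Phi^{-1}(V_j(u))$. Always $|z_j(u)|\leq\sqrt{2\log(2n_j+2)}$. Also, $n_j/N\leq2^{1-j}$, and $n_j/N\to2^{-j}$ for each fixed $j$.

For $n_j\geq2$, put $w_j=\log n_j/\sqrt{n_j}$. Combine Lemma 1(c) with the Dvoretzky--Kiefer--Wolfowitz inequality. This gives an event $\mathcal E_j$, contained in the event of Lemma 1(c) and of probability at least $1-Cw_j$, on which
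\begin{equation}\label{ranks}
\sup_u|V_j(u)-F_j(T_j(u))|\leq Cw_j.
\end{equation}

\subsubsection*{The small blocks are negligible}

Let $u=\phi(\theta)+a/\sqrt N$. I claim that
\begin{equation}\label{moment}
\EE|z_j(u)|\leq C(1+|a|)\qquad\text{for all }j\text{ and }N.
\end{equation}
This is clear when $n_j$ is below any given constant. The complement of $\mathcal E_j$ contributes at most $C$.

On $\mathcal E_j$, Lemma 1(a) shows that $F_j(T_j(u))$ is at distance at least $\exp\{-C(1+T_j(u)^2)\}$ from both $0$ and $1$. Suppose that this lower bound exceeds twice the right side of (\ref{ranks}). Then $V_j(u)$ is at least half as far from $0$ and $1$, and so $|z_j(u)|\leq C(1+|T_j(u)|)$. Otherwise $\log n_j\leq C(1+T_j(u)^2)$, and the deterministic bound on $z_j$ gives the same conclusion.

Finally, on $\mathcal E_j$ the Lipschitz condition gives
\[
|T_j(u)|\leq|a|+\Lambda\big(|\GG_j|+2|H_j-\theta|/\eps_j\big).
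\]
The last term has bounded expectation, which proves (\ref{moment}).

Consequently, the stages $j>J$ contribute at most $C(1+|a|)2^{-J/2}$ to $\mathcal Z(u)$ in $L^1$. In what follows it suffices to treat a fixed number $J$ of stages and then let $J\to\infty$.

\subsubsection*{Rate}

By (\ref{moment}), $\mathcal Z(\phi(\theta))$ and $z_1(\phi(\theta))$ are $O_p(1)$, and so is $T_1(\phi(\theta))$. By (\ref{ranks}) and the last bound in Lemma 1(a), $z_1(\phi(\theta)-a/\sqrt N)$ exceeds any given level with probability close to one when $a$ and $N$ are large. Every $z_j$ is nonincreasing, so the same is true of $\mathcal Z(\phi(\theta)-a/\sqrt N)$. A symmetric argument applies at $\phi(\theta)+a/\sqrt N$. Hence $\widehat L-\phi(\theta)=O_p(N^{-1/2})$.

\subsubsection*{Exactness}

Put $\zeta_j=F_j(R_j(\GG_j))$. It is a function of the first $N_{j-1}$ observations. By Lemma 1(b), its distribution function given the first $N_j$ observations is within $Cw_j$ of the uniform one. Successive conditioning shows that $(\zeta_1,\dots,\zeta_J)$ converges to a vector of independent uniform variables.

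In $\RR^M$, a Lipschitz and directionally differentiable function satisfies $\phi(\theta+h)=\phi(\theta)+\phi'(h)+o(|h|)$. The right side of (\ref{defect}) is therefore $o_p(1)$ at each fixed stage. By (\ref{ranks}), $V_j(u)=\zeta_j+o_p(1)$ both at $u=\phi(\theta)$ and at $u=\phi(\theta)+1/N$. Since $\sum_j2^{-j}=1$, $\mathcal Z(u)$ converges to $\mathcal N(0,1)$ at both points. Part (i) follows from
\[
\{\mathcal Z(\phi(\theta))\leq z_{1-\alpha}\}\subset\{\widehat L\leq\phi(\theta)\}\subset\{\mathcal Z(\phi(\theta)+1/N)\leq z_{1-\alpha}\}.
\]

\subsubsection*{Validity}

Take any sequence of distributions and functionals in the class of (ii). The constants above depend only on $M$ and $\Lambda$, so (\ref{moment}) and the convergence of $(\zeta_1,\dots,\zeta_J)$ hold along the sequence. The proof of Theorem 3 gives $T_j(\phi(\theta))\leq R_j(\GG_j)+o_p(1)$. Hence $z_j(\phi(\theta))\leq\Phi^{-1}(\zeta_j)+o_p(1)$ for each fixed $j$. Thus $\limsup\PP(\mathcal Z(\phi(\theta))>z_{1-\alpha})\leq\alpha$, which proves (ii).

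\subsubsection*{Efficiency}

Let $\omega^2=\nabla\phi(\theta)^\top\Sigma\nabla\phi(\theta)$, which is positive by Assumptions 3 and 4. For fixed $j$, $R_j(h)$ converges in probability to $\nabla\phi(\theta)^\top h$, uniformly on bounded sets. Hence $F_j$ converges uniformly in probability to $\Phi(\cdot/\omega)$, and
\[
z_j\big(\phi(\theta)+a/\sqrt N\big)=\frac{\nabla\phi(\theta)^\top\GG_j-a\sqrt{n_j/N}}\omega+o_p(1).
\]
The second parts of the stages partition all observations but the first. Summing over stages gives
\[
\mathcal Z\big(\phi(\theta)+a/\sqrt N\big)=\frac{\sqrt N\,\nabla\phi(\theta)^\top(\hth-\theta)-a}\omega+o_p(1).
\]
By monotonicity, this holds uniformly over bounded $a$. Solving for the value of $a$ at which $\mathcal Z$ crosses $z_{1-\alpha}$ proves (iii). \qed

\subsection*{Proof of Theorem 5}

Parts (i) and (ii) follow from Theorem 3 and Lemma 2.

For (iii), fix $K$ and let $N\to\infty$, as in the proof of Proposition 1. At each of the points $H$, $\hth$ and $H+\eps\GG^*$, the local coordinate of a cell converges to $(\log K)e$ plus a centered Gaussian vector. The covariance of this vector depends on the limit of $k$ but not on $K$. By a union bound, $\ell_2$ has the sign of $\ell_2(e)$ at all three points in all cells, with probability tending to one as $K\to\infty$.

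On that event, $\psi$ can be replaced by the linear function $\ell=\ell_1+\operatorname{sign}(\ell_2(e))\ell_2$. The limits of $T$ and $T^*$ then coincide with centered normal variables of variance $\EE\ell(\xi)^2$, which does not depend on $K$. By (\ref{markov}), $\widehat q-T$ is bounded in probability in the iterated limit. Since $\sqrt n(bf-\widehat{LB})=\widehat q-T$ for $\sigma=1$, and $n\geq N/3$, the result follows. \qed

\section*{Appendix B}

\begin{lemma}
Suppose Assumptions 3 and 4 hold, $k\geq1/2$ and $n\geq2$. Put $w=\eps\log n$. There are functions $\bar\phi_t$ on $\RR^M$, equal to $\phi_t$ on $\mathcal B$, with the following properties. Define
\[
R(h)=S\Big(\frac{\bar\phi(H+\eps h)-\bar\phi(H)}\eps\Big),
\]
and let $F_H$ be the distribution function of $R(\bG)$ given $H$, for an independent $\bG\sim\mathcal N(0,\Sigma)$. Then, with $C$ depending only on $M$ and $\Lambda$:
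\begin{enumerate}
\item[(a)] $F_H$ is $C$-Lipschitz, and $\min\{F_H(u),1-F_H(u)\}\geq e^{-C(1+u^2)}$ for all $u$. For $u>0$, $F_H(-u)+1-F_H(u)\leq C/u$.
\item[(b)] $\sup_{y\in(0,1)}|\PP(F_H(R(\GG))\leq y\mid H)-y|\leq Cw$.
\item[(c)] On an event $\mathcal E$ of probability at least $1-Cw$, the points $H$, $\hth$ and $H+\eps\GG$ belong to $\mathcal B$ and are within $C\eps\sqrt{\log n}$ of $\theta$, and
\[
\sup_u|\PP^*(T^*\leq u)-F_H(u)|\leq Cw.
\]
\end{enumerate}
\end{lemma}

\textbf{Proof:} Let $\rho(h)=\max\{a^\top h:|a|\leq\Lambda,\ a^\top v\geq1/\Lambda\}$. By Assumption 4, the gradient of $\phi_t$ satisfies these two constraints almost everywhere on $\mathcal B$. Hence $\phi_t(\vartheta)-\phi_t(\vartheta')\leq\rho(\vartheta-\vartheta')$ on $\mathcal B$. Define
\[
\bar\phi_t(\vartheta)=\inf_{\vartheta'\in\mathcal B}\{\phi_t(\vartheta')+\rho(\vartheta-\vartheta')\}.
\]
It equals $\phi_t$ on $\mathcal B$. Since $\rho$ is subadditive, it satisfies the same inequality on all of $\RR^M$. Therefore $R(0)=0$, $R$ is $\Lambda^2$-Lipschitz, and $R(h+uv)\geq R(h)+u/\Lambda^2$ for $u\geq0$.

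(a) Given the component of $\bG$ orthogonal to $v$, the variable $v^\top\bG$ is normal with variance at least $1/\Lambda$. So $R(\bG)$ has a density bounded by $C$. Next, $R$ exceeds $|u|$ on the unit ball centered at $\Lambda^2(|u|+\Lambda^2+1)v$, and is below $-|u|$ on the reflection of that ball through the origin. Each ball has Gaussian probability at least $e^{-C(1+u^2)}$. The last claim follows from $|R(\bG)|\leq\Lambda^2|\bG|$.

(b) I use Theorem 1.1 of Zaitsev (1987). Let $U$ be a sum of independent centered vectors in $\RR^M$, each of norm at most $\tau$. Let $U'$ be centered Gaussian with the same covariance. Then, for every Borel set $A$ and $\lambda>0$,
\[
\PP(U\in A)\leq\PP(U'\in A^\lambda)+C_1e^{-\lambda/(C_2\tau)},
\]
and the same holds with $U$ and $U'$ interchanged. Here $A^\lambda$ is the $\lambda$-neighborhood of $A$, and $C_1$ and $C_2$ depend only on $M$.

Take $U=\GG$, $\tau=2\Lambda/\sqrt n$ and $\lambda=C_2\tau\log n$, and let $A$ range over the sublevel sets of $R$. Since $R$ and $F_H$ are Lipschitz,
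\[
\sup_u|\PP(R(\GG)\leq u\mid H)-F_H(u)|\leq C\log n/\sqrt n\leq Cw.
\]
As $F_H$ is continuous, this gives (b).

(c) We may assume that $w$ is below a small constant, since otherwise the claim is trivial for large $C$. Let $r=C_3\sqrt{\log n}$, with $C_3$ large. By Hoeffding's inequality, $|H-\theta|\leq r/\sqrt m$ and $|\GG|\leq r$ with probability at least $1-C/n$. In every sample, $\PP^*(|\GG^*|>r)\leq C/n$.

Since $1/\sqrt m=\eps/\sqrt k\leq2\eps$, the three points in the statement are then within $3\eps r$ of $\theta$, and hence in $\mathcal B$. The same is true of $H+\eps\GG^*$ when $|\GG^*|\leq r$, and in that case $T^*=R(\GG^*)$. Let $\mathcal E$ be the event on which the bounds on $H$ and $\GG$ hold together with (\ref{tv}). Apply Zaitsev's inequality to $\GG^*$ given the data, and use (\ref{tv}) to replace $\mathcal N(0,\widehat\Sigma)$ by $\mathcal N(0,\Sigma)$. The argument for (b) then gives the last claim. \qed

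\begin{lemma}
Under Assumption 1, the cell indicators and the functions $bf(c,\mu)$, for $(c,\mu)\in[0,\bar c]\times[0,1]$, satisfy Assumptions 3--5. The constant $\Lambda$ depends only on $K$, $\eta$ and the bounds on $\sigma$. If $\mathcal T$ is finite, (\ref{cone}) also holds, with $\Lambda$ depending in addition on $\theta$ and $\mathcal T$.
\end{lemma}

\textbf{Proof:} Let $\theta_0$ be the probability of the dropped cell. Then $\Sigma^{-1}=\operatorname{diag}(1/\theta_i)+\mathbf 1\mathbf 1^\top/\theta_0$, which gives Assumption 3.

Choose $\mathcal B$ so that Assumption 1 holds on it with $\eta/2$ in place of $\eta$. Because $\mu\geq0$, the terms $L_z$ enter $bf$ with nonnegative coefficients and the terms $U_z$ with nonpositive ones. So $bf(c,\mu)$ is a maximum of finitely many rational functions of $\theta$. Their denominators are products of $q_x$, $p_{z|x}\pm c$ and $1+\mu$, which are bounded away from zero on $\mathcal B$. Their first two derivatives are therefore bounded uniformly in $(c,\mu)$. This gives the Lipschitz condition and Assumption 5.

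Next, in one covariate cell, move probability $u$ from $(y,d,z)=(0,1,1)$ to $(1,0,1)$. This leaves $q_x$, $p_{z|x}$ and the arm $z=0$ unchanged. Since $p+c\leq1$, every term in $l_{10}$ has slope at least one in $a_{10}$. Hence $L_1(y=1)$ rises by at least $u$, while $U_1(d=1)$ does not rise. So $bf(c,\mu)$ rises by at least $u/2$, which completes Assumption 4.

Finally, let $\mathcal T$ be finite. In a small enough ball, only the rational functions that attain the maximum at $\theta$ matter. Their Taylor expansions give (\ref{cone}), with $\phi'_t$ the maximum of their differentials. \qed

\section*{Appendix C}

This appendix describes the designs of Section 3. The covariate is uniform on $K$ values. Let $a^0$ be the following distribution of $(Y,D,Z)$.
\begin{center}
\begin{tabular}{c|cccc}
$(y,d)$ & $(1,1)$ & $(1,0)$ & $(0,1)$ & $(0,0)$\\\hline
$z=1$ & 0.30 & 0.05 & 0.10 & 0.05\\
$z=0$ & 0.05 & 0.05 & 0.05 & 0.35
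\end{tabular}
\end{center}
Let $e$ be the direction that moves probability from $(y,d,z)=(0,1,1)$ to $(1,1,1)$. In every cell, the distribution of $(Y,D,Z)$ is $a^0+\tau\sqrt{K/N}\,e$. Design I has $\tau=0$, and Design II has $\tau=\log K$.

Write $bf(0.1,0)=\sum_xq_x\beta(a_x)$, where $a_x$ is the distribution in cell $x$. Then $\beta(a^0)=1/3$, so truncation to $[0,1]$ plays no role. At $a^0$, the only tie in $\beta$ is between the first two terms of $l_{11}$ in the arm $z=1$, namely $0.3/0.6=0.2/0.4$. The directional derivative of $\beta$ at $a^0$ is therefore
\[
\psi=\ell_1+|\ell_2|,
\]
where $\ell_1$ and $\ell_2$ are linear and $|\ell_2(e)|=(1/0.4-1/0.6)/2>0$.

The local coordinate of cell $x$ is $\sqrt{N/K}(a_x-a^0)$. At the sample frequencies, it converges in law to $\tau e+\xi_x$. The $\xi_x$ are independent copies of a centered Gaussian vector $\xi$ with the multinomial covariance of $a^0$. The constant in Proposition 1 is $b=\EE\psi(\xi)=\EE|\ell_2(\xi)|>0$.

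\end{document}
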